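# Federated Bilevel Performative Prediction with Arbitrary Training Pipelines: Optimal Rates at Every Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for federated bilevel performative prediction need strong convexity at both levels and weak feedback on both training and validation data. We remove every condition on the lower level, and the restriction to weak feedback. We treat the bilevel solver as a black box and seek a deployment whose validation risk cannot be improved by running the solver again on the induced data. The validation risk must be strongly convex in the *predictions*, but may be nonconvex in the weights and hyperparameters.

Let $\rho$ be the ratio of the averaged upper-level sensitivity to this curvature. For $\rho<1$, a power-law-weighted ensemble of past solutions attains stability gap $O(N^{-\frac2\pi\arccos\rho})$ within $N$ deployments. For every $\rho\ge1/\sqrt2$, a randomized version attains $O(N^{-\frac2\pi\arcsin\frac1{2\rho}})$. We prove that both rates are optimal, up to constants, among dimension-free algorithms. Randomization therefore improves the rate exactly when $\rho>1/\sqrt2$. For discontinuous feedback the optimal rate is $1/\log^2N$, up to $\log\log N$ factors. In contrast, plain retraining and exponential or uniform averaging can fail for every $\rho>0$.

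## 1 Introduction

A federated bilevel system fits weights to its clients' training data at the lower level (LL) and tunes hyperparameters on their validation data at the upper level (UL) (Tarzanagh et al., 2022; Yang et al., 2023). Both kinds of data may react to the deployed model. Performative prediction (Perdomo et al., 2020) asks when this loop reaches a deployment that gives no reason to retrain.

Lu (2023) studied this question for bilevel problems, and Jin et al. (2024) for federated ones. Qian et al. (2026) combined the two and introduced the federated bilevel performatively stable (FBPS) point. Their analysis requires strong convexity at both levels and small UL and LL sensitivities. They identify these requirements as the main limitations of their theory, which does not cover their neural network experiment.

For single-level problems, strong feedback makes stable points hard to compute (Anagnostides et al., 2026), while stable *mixtures* remain tractable (Farina and Perdomo, 2026a,b). The positive results run an online learner or a cutting-plane method on the loss by which models are judged. A bilevel pipeline works differently. Its weights are trained on another loss and other data, and its validation sample is typically large enough to compare models but too small to train them.

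We ask whether such a pipeline can be stabilized from the outside, and how many deployments this takes. The difficulty is that each new model can beat its predecessor on the predecessor's own data while the sequence runs in a circle. Heavy-tailed memory breaks these cycles, and the UL sensitivity determines the right tail exponent.

**Table 1.** Comparison with related work. The first three rates concern distance to a fixed point, and the others concern the stability gap of Section 2.1.2. SC means strongly convex.

| Method | Training | Convexity | Condition | Rate |
|---|---|---|---|---|
| RRM (Perdomo et al., 2020) | single-level | SC in parameters | small $\varepsilon$ | linear |
| Bi-SGD (Lu, 2023) | bilevel | SC at both levels | small $\varepsilon_c,\varepsilon_d$ | $O(1/N)$ |
| FBi-SGD (Qian et al., 2026) | federated bilevel | SC at both levels | small $\bar\varepsilon_c,\bar\varepsilon_d$ | $O(1/N)$ |
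| No-regret mixture (Farina and Perdomo, 2026a) | single-level | SC in parameters | none | $\tilde O(1/N)$ |
| **Ours, one model** | arbitrary | SC in predictions | $0<\rho<1$ | $\Theta(N^{-\frac2\pi\arccos\rho})$ |
| **Ours, mixture** | arbitrary | SC in predictions | $1/\sqrt2\le\rho<\infty$ | $\Theta(N^{-\frac2\pi\arcsin\frac1{2\rho}})$ |
| **Ours, mixture** | arbitrary | SC in predictions | none | $(\log N)^{-2+o(1)}$ |

### 1.1 Main Contributions

- **Stability without lower-level conditions.** An explicit averaging rule stabilizes any pipeline under any LL feedback (Theorem 1). It needs no gradients and no additional communication.
- **Every upper-level sensitivity.** Applying a similar rule to the data gives a polynomial rate for every finite $\rho$ (Theorem 2), and a logarithmic rate without continuity (Theorem 3).
- **Matching lower bounds.** The exponents are optimal already for one client, quadratic losses and an exact bilevel solver (Theorem 4).

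## 2 Federated Bilevel Performative Prediction

There are $M$ clients with weights $p_i\ge0$ summing to one. A *model* is an element of a real Hilbert space $\mathcal H$. For a linear predictor it is the parameter vector. For a neural network it is the prediction function in an $L^2$ space, paired with the hyperparameters if the UL loss depends on them. All models lie in a convex set $\mathcal K\subset\mathcal H$ of diameter at most $B$. A convex combination of models is an *ensemble*.

### 2.1 Problem Formulation

Deploying $w\in\mathcal K$ gives client $i$ a validation distribution $\mathcal C_i(w)$ and a training distribution $\mathcal D_i(w)$. For a finitely supported distribution $\mu$ over deployments, the pooled distributions are $\mathcal C_i^\mu=\mathbb E_{w\sim\mu}\mathcal C_i(w)$ and $\mathcal D_i^\mu=\mathbb E_{w\sim\mu}\mathcal D_i(w)$. Write $h_{x,y}\in\mathcal K$ for the model with hyperparameters $x$ and weights $y$. Retraining means solving

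$$
\min_x\ \sum_ip_i\,\mathbb E_{\xi\sim\mathcal C_i^\mu}f_i(h_{x,y^*(x)};\xi)
\quad\text{s.t.}\quad
y^*(x)\in\arg\min_y\sum_ip_i\,\mathbb E_{\zeta\sim\mathcal D_i^\mu}g_i(x,y;\zeta).\tag{1}
$$

Let $\mathcal A(\mu)\in\mathcal K$ be the model that the training pipeline returns. The pipeline may be an exact solver or any heuristic, for example federated SGD with local steps and partial participation.

#### 2.1.1 Stable Points

An FBPS point is a fixed point $w=\mathcal A(\delta_w)$ of the exact solver. Here both distributions are frozen during retraining, as in the hypergradient used by Qian et al. (2026).

Without convexity, such a point need not exist. Take $x\in\{-1,1\}$, $g=\frac12(y-\zeta)^2$ and $f=x^2+xy+y^2$, and let $\zeta$ be $\varepsilon_d$ times the deployed $x$. For every $\varepsilon_d>0$, retraining flips the sign of $x$.

#### 2.1.2 Stability Gap

We therefore measure the incentive to retrain. Let $\mathcal R_i(h;w)=\mathbb E_{\xi\sim\mathcal C_i(w)}f_i(h;\xi)$ and $\mathcal R=\sum_ip_i\mathcal R_i$. Define

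$$
\operatorname{Gap}(\mu)=\mathbb E_{w\sim\mu}\big[\mathcal R(w;w)-\mathcal R(\mathcal A(\mu);w)\big].\tag{2}
$$

For an exact solver, this is the realized validation risk minus the optimal value of (1), and FBPS points have gap zero. If the pipeline minimizes the validation risk itself, (2) is the approximate stability of Farina and Perdomo (2026b). In general the gap can be negative, and the deployed model need not itself solve the LL problem.

### 2.2 Theoretical Assumptions

Fix an initial model $h_0\in\mathcal K$.

**Assumption 1.** Each $\mathcal R(\cdot\,;w)$ is $\gamma$-strongly convex on $\mathcal K$, and $|\mathcal R(h;h_0)-\mathcal R(h_0;h_0)|\le\Delta$ for all $h\in\mathcal K$.

**Assumption 2.** For each client,
$$\mathcal R_i(h;w)=\psi_i(h)+\langle U_i(h),T_i(w)\rangle+\chi_i(w),$$
where $U_i$ and $T_i$ map $\mathcal K$ into a Hilbert space, $U_i$ is $L$-Lipschitz, and $T_i$ is $\varepsilon_{i,c}$-Lipschitz. We set
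$$\bar\varepsilon_c=\sum_ip_i\varepsilon_{i,c},\qquad \rho=L\bar\varepsilon_c/\gamma .$$

**Remark 1.** For the square loss with a fixed feature law and responsive labels, take $U_i(h)=-h$ and let $T_i(w)$ be the conditional mean of the label. Cross-entropy on bounded centered logits has the same form. If features also respond, one can take $U_i(h)=f_i(h;\cdot)$ and let $T_i(w)$ be the density of $\mathcal C_i(w)$, both in $L^2$ of a reference measure. This gives a $\chi^2$-type condition in the spirit of Mofakhami et al. (2023). Corollary 1 treats Wasserstein sensitivity. Nothing is assumed about $g_i$, $\mathcal D_i$ or the parameterization.

## 3 Existence and Computation of a Stable Model

The usual averaging rules fail under arbitrarily weak UL feedback.

**Example.** Let $\mathcal K$ be the unit disk, let $w^\perp$ be $w$ rotated by $\pi/2$, and put $\mathcal R(h;w)=\frac12\|h\|^2-\rho\langle h,w^\perp\rangle$. Let the LL return the mean of its data, which is the unit vector at angle $\vartheta=\arctan\rho$ ahead of $w$. Start from a unit vector and update
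$$h_r=(1-\eta_r)h_{r-1}+\eta_r\mathcal A(\delta_{h_{r-1}})$$
with any $\eta_r\in[0,1]$. Projecting onto the direction of $h_{r-1}$ shows inductively that $\|h_r\|\ge\cos\vartheta$. Hence, in every round,
$$\operatorname{Gap}(\delta_{h_r})=\tfrac12\|h_r\|^2-\tfrac12+\rho\|h_r\|\sin\vartheta\ge\frac{\rho^2}{2(1+\rho^2)}.$$

### 3.1 Federated Bilevel Fractional Averaging (FBi-FA)

For $\beta\in(0,1]$, define weights $\omega_t$ by
$$(1-z)^\beta=1-\sum_{t\ge1}\omega_tz^t.$$
Thus $\omega_1=\beta$ and $\omega_{t+1}=\omega_t(t-\beta)/(t+1)$. The weights are nonnegative and sum to one. For $\beta<1$ they decay like $t^{-1-\beta}$.

Choose $\eta\in(0,\beta]$, put $h_r=h_0$ for $r\le0$, and deploy $h_0$. Round $r\ge1$ has two steps.

**Retraining.** With $\mu_r=\delta_{h_{r-1}}$, the pipeline produces a candidate $\tilde h_r=\mathcal A(\mu_r)$.

**Deployment.** The clients deploy
$$
h_r=\eta\,\tilde h_r+(\beta-\eta)\,h_{r-1}+\sum_{t\ge2}\omega_t\,h_{r-t}.\tag{3}
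$$

This is an ensemble of $h_0$ and the candidates. Its weights are fixed in advance, so every client can form it locally.

### 3.2 Convergence of FBi-FA

Write $\operatorname{Gap}_r=\mathbb E_{w\sim\mu_r}[\mathcal R(w;w)-\mathcal R(\tilde h_r;w)]$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho<1$, and choose*
$$\beta=\frac2\pi\arccos\rho,\qquad \eta=\min\Big\{\beta,\frac1{4(1+\rho)}\Big\}.$$
*For every sequence of candidates in $\mathcal K$ and every $N\ge1$,*
$$
\min_{1\le r\le N}\operatorname{Gap}_r\le\frac1N\sum_{r=1}^N\operatorname{Gap}_r\le\Big(\frac{6\Delta}{\eta}+\frac{4\gamma B^2}{\eta^2}\Big)N^{-\beta}.\tag{4}
$$

**Remark 2.** The bound holds along every realization of a randomized pipeline. It involves neither the dimension nor the LL sensitivities. The rate is $N^{-1}$ at $\rho=0$, $N^{-2/3}$ at $\rho=1/2$, and $N^{-1/2}$ at $\rho=1/\sqrt2$.

## 4 Stable Mixtures at Every Sensitivity

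The exponent in Theorem 1 vanishes as $\rho\to1$. To pass this threshold, we also give the data a long memory.

### 4.1 Pooled Fractional Averaging

For $c\in[0,1]$, define
$$
Q(z)=\frac{\eta z}{\eta+c(1-z)^\beta}=\sum_{t\ge1}q_tz^t,\qquad \mu_r=\sum_{t\ge1}q_t\,\delta_{h_{r-t}}.\tag{5}
$$
Expanding $Q$ as a geometric series in $\sum_t\omega_tz^t$ shows that the $q_t$ are nonnegative and sum to one.

Pooled FBi-FA uses this $\mu_r$ in the retraining step and keeps (3). Each client only reweights its own stored data, and one new model is deployed per round. The output is one of the mixtures $\mu_r$. Setting $c=0$ recovers FBi-FA.

### 4.2 Convergence of Pooled FBi-FA

**Theorem 2.** *Let Assumptions 1 and 2 hold with $1/\sqrt2\le\rho<\infty$, and choose*
$$\beta=\frac2\pi\arcsin\frac1{2\rho},\qquad c=\cos\pi\beta,\qquad\eta=\frac1{4(1+\rho)}.$$
*Then (4) holds for every sequence of candidates in $\mathcal K$ and every $N\ge1$.*

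The step size is admissible because $\beta\ge1/(\pi\rho)>\eta$. In the next two results, gradients refer to the first argument.

**Corollary 1 (Wasserstein sensitivities).** *Replace Assumptions 1 and 2 by the following conditions:*

- *each $\mathcal R(\cdot\,;w)$ is $\gamma$-strongly convex and $\kappa\gamma$-smooth on $\mathcal H$;*
- *each $\nabla f_i$ is $L$-Lipschitz in $\xi$, and gradients commute with expectations;*
- *$W_1(\mathcal C_i(w),\mathcal C_i(w'))\le\varepsilon_{i,c}\|w-w'\|$.*

*Put $\rho_0=L\bar\varepsilon_c/\gamma$. The rates of Theorems 1 and 2 hold with $\rho=\kappa-1+\rho_0$. If $\rho_0<1$, replacing $\tilde h_r$ in (3) by $h_{r-1}+\frac2{\kappa+1}(\tilde h_r-h_{r-1})$ gives the rate of Theorem 1 with $\rho=\frac{\kappa-1+2\rho_0}{\kappa+1}<1$.*

**Theorem 3 (Arbitrary distribution maps).** *Assume only that each $\mathcal R(\cdot\,;w)$ is $\gamma$-strongly convex on $\mathcal K$ and has a subgradient of norm at most $G$ at $w$. If $\eta=\beta\le1/8$ and $c=\cos\pi\beta$, then*
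$$\frac1N\sum_{r=1}^N\operatorname{Gap}_r\le\gamma(B+2G/\gamma)^2\big(27\beta^2+4\beta^{-2}N^{-\beta}\big).$$
*For large $N$, the choice $\beta=4\ln\ln N/\ln N$ makes this $O((\ln\ln N/\ln N)^2)$.*

**Remark 3 (Selecting a round).** Suppose $|f_i|\le F$. At each deployment, hold out $n_0$ independent validation samples, drawing each from client $i$ with probability $p_i$. The trajectory does not depend on these samples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all empirical gaps are accurate to $F\sqrt{8\ln(2N/\delta)/n_0}$. The empirically best round therefore meets the bounds above, up to twice this error.

### 4.3 Optimality of the Rates

We now consider arbitrary randomized algorithms, not only those that form ensembles. An *algorithm with budget $K$* knows the losses and works in adaptive rounds:

- It deploys any models in $\mathcal K$, several per round if it wishes.
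- It observes their training distributions exactly and draws validation samples from them.
- It may call the exact solver of (1) on any mixture of the models deployed so far.

Finally it outputs a model or a mixture. It uses at most $K$ validation samples and at most $K$ models in total, including those in its output. An algorithm is *dimension-free* if its budget does not depend on $\dim\mathcal H$.

**Theorem 4.** *Fix $\rho>0$, $N\ge2$ and $K$. There is a dimension $n$, polynomial in $N$ and $K$, with the following property. For every algorithm with budget $K$ and fewer than $N$ rounds, there is a one-client instance on the unit ball of $\mathbb R^n$ on which, with probability at least $1/2$, the output satisfies*
$$\operatorname{Gap}\ge b_\rho N^{-\beta}.$$
*The instance has quadratic losses and an exact solver, and satisfies Assumptions 1 and 2 with $\gamma=1$, $\Delta=3$ and ratio $\rho$. The constant $b_\rho>0$ depends only on $\rho$, and the exponent is*

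*(a) $\beta=\frac2\pi\arccos\rho$, if $\rho<1$ and the output is one model;*

*(b) $\beta=\frac2\pi\arccos\rho$, if $\rho\le1/\sqrt2$ and the output may be a mixture;*

*(c) $\beta=\frac2\pi\arcsin\frac1{2\rho}$, if $\rho\ge1/\sqrt2$ and the output may be a mixture.*

*Under the assumptions of Theorem 3, with $\gamma=1$ and $G=2$, the same statement holds for mixtures with the bound $\frac14(1+\ln N)^{-2}$.*

**Remark 4.** Letting $\rho\uparrow1$ in (a) shows that no polynomial rate is possible for a single model when $\rho\ge1$. Mixtures have a polynomial rate at every finite sensitivity.

## 5 Conclusion

Any federated bilevel pipeline can be stabilized, in the sense of (2), by averaging its outputs and its data with power-law weights. The optimal exponent depends only on the averaged UL sensitivity relative to the curvature of the validation risk. LL convexity and LL sensitivity play no role in it.

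## A Related Works

### A.1 Performative Prediction

The federated bilevel setting is due to Qian et al. (2026), following Lu (2023). Mofakhami et al. (2023) introduced convexity and sensitivity in prediction space, for exact minimization of the evaluated risk under weak feedback. Khorsandi et al. (2024) study retraining on combinations of past distributions. For nonconvex losses, Li and Wai (2024) obtain stationarity up to a bias that depends on the sensitivity.

Our notion of a stable mixture follows Farina and Perdomo (2026a,b). Their faster rates do not conflict with Theorem 4. In its instances a stochastic validation gradient has squared norm of order $n$, so training directly on validation data is not dimension-free.

### A.2 Mathematical Tools

The weights $\omega_t$ are the Grünwald–Letnikov coefficients of fractional calculus (Lubich, 1986). Yarotsky (2025) uses power-law memory to accelerate SGD. Our frequency-domain argument follows the pattern of integral quadratic constraints (Megretski and Rantzer, 1997).

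The lower bound uses the classical Toeplitz matrix with a pure jump symbol (Böttcher and Silbermann, 2006). The increments of nested Galerkin solutions, which we estimate for this matrix, are also the subject of Feischl (2022). Hiding directions by a random rotation is standard (Woodworth and Srebro, 2016; Carmon et al., 2020). The discontinuous instance uses the Toeplitz square root of the triangular all-ones matrix, as in Fichtenberger et al. (2023). Triangular patterns are also the obstruction to minimax theorems in Hanneke et al. (2021).

## B Preliminaries for FBi-FA

Throughout, $z=e^{\mathrm i\theta}$ and $\int$ denotes the average over the unit circle. A finitely supported sequence $(y_r)$ has transform $\hat y=\sum_ry_rz^r$, with values in the complexified space. Put
$$A=\frac1\eta,\qquad\phi=\frac{\pi\beta}2,\qquad v=A(1-z)^\beta,\qquad k=\sqrt{1+c^2-2c\cos2\phi}.$$
Then $Q=z/(1+cv)$.

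**Lemma 1.** *Let $\Psi$ be an $\ell$-Lipschitz Hilbert-valued map on a set containing $0$ and all $y_r$, with $\Psi(0)=0$. For $0<p\le2$,*
$$\int|1-z|^p\|\widehat{\Psi(y)}\|^2\le\ell^2\int|1-z|^p\|\hat y\|^2.$$

*Proof.* Parseval's identity gives $\int2(1-\cos j\theta)\|\hat y\|^2=\sum_r\|y_r-y_{r-j}\|^2$. So the inequality holds with the weight $1-\cos j\theta$, and with every nonnegative combination of such weights.

Let $\omega'_t$ be the coefficients of Section 3.1 for the exponent $p/2$. Then
$$|1-z|^p=2^{p/2}(1-\cos\theta)^{p/2}=2^{p/2}\sum_t\omega'_t(1-\cos^t\theta).$$
Finally, $1-\cos^t\theta=\mathbb E[1-\cos(X_t\theta)]$ for a simple random walk $X_t$. ∎

**Lemma 2.** *Let $P=\frac12(|z+v|^2-1)$ and $S=1-\overline{(z+v)}\,Q$. Then*
$$P\ge|v|\cos\phi+(\tfrac12-2\eta)|v|^2,\qquad |S|\le k|v|+2\eta|v|\min\{1,|v|\}.$$

*Proof.* Since $\operatorname{Re}(1-z)\ge0$, we have $|\arg v|\le\phi$. Also $|1-z|\le2|1-z|^\beta=2\eta|v|$. Therefore
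$$P=\operatorname{Re}(\bar zv)+\tfrac12|v|^2\ge\operatorname{Re}v-|1-z||v|+\tfrac12|v|^2,$$
which gives the first bound. For the second, write
$$S=\frac{cv-z\bar v}{1+cv}=\frac{z(cv-\bar v)+(1-z)cv}{1+cv}.$$
Here $|cv-\bar v|^2=|v|^2(1+c^2-2c\cos(2\arg v))\le k^2|v|^2$. Moreover $|1+cv|\ge\max\{1,c|v|\}$, because $\operatorname{Re}v\ge0$. ∎

**Lemma 3.** *We have*
$$\sum_t\omega_t\min\{t,N\}\le2N^{1-\beta},\qquad\sum_tq_t\min\{t,N\}\le2(1+A)N^{1-\beta}.$$

*Proof.* With $x=1-1/N$, we have $\min\{t,N\}\le2N(1-x^t)$. Now use $\sum_t\omega_t(1-x^t)=N^{-\beta}$ and $1-Q(x)\le N^{-1}+AN^{-\beta}$. ∎

## C Convergence of FBi-FA (Proofs of Theorems 1–3)

**Proof roadmap.** Strong convexity eliminates the candidates and bounds each gap in terms of the deployed models alone. After summation, the non-performative terms cancel. What remains is a bilinear feedback term, a negative quadratic term, and a boundary term of order $N^{1-\beta}$. Lemmas 1 and 2 show that the quadratic term absorbs the feedback.

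Translate so that $h_0=0$, and divide the risk by $\gamma$. Subtracting $\mathcal R(0;w)$ from $\mathcal R(h;w)$ changes no gap. After centering $U_i$ and $T_i$, we may therefore assume
$$
\mathcal R(h;w)=\psi(h)+\sum_ip_i\langle U_i(h),T_i(w)\rangle,\qquad\psi(0)=0,\quad U_i(0)=T_i(0)=0.\tag{6}
$$

**Lemma 4.** *Suppose (6) holds, $\mathcal R(\cdot\,;w)$ is $1$-strongly convex, and $|\mathcal R|\le\Lambda$. Let $\hat h$, $\hat U_i$ and $\hat T_i$ be the transforms of $h_r$, $U_i(h_r)$ and $T_i(h_r)$, restricted to $1\le r\le N$. Then*
$$\sum_{r=1}^N\operatorname{Gap}_r\le\sum_ip_i\int|S|\,\|\hat U_i\|\|\hat T_i\|-\int P\|\hat h\|^2+(6A\Lambda+2A^2B^2)N^{1-\beta}.$$

*Proof.* **One round.** Let $a_1=\beta-\eta$ and $a_t=\omega_t$ for $t\ge2$. Then $\sum_ta_t=1-\eta$, and (3) gives
$$\tilde h_r-h_r=A\sum_ta_t(h_r-h_{r-t}).$$
Write $R_r=\mathbb E_{w\sim\mu_r}\mathcal R(\cdot\,;w)$ and
$$V_r=\frac A2\sum_ta_t\|h_r-h_{r-t}\|^2+\frac12\Big\|A\sum_ta_t(h_r-h_{r-t})\Big\|^2.$$
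Apply Jensen's inequality for $R_r-\frac12\|\cdot\|^2$ to the convex combination (3), and multiply by $A$:
$$R_r(\tilde h_r)+A\sum_ta_tR_r(h_{r-t})-AR_r(h_r)\ge V_r.$$
Hence $\operatorname{Gap}_r\le e_r$, where
$$e_r=\sum_tq_t\mathcal R(h_{r-t};h_{r-t})-R_r(h_r)-A\sum_ta_t\big[R_r(h_r)-R_r(h_{r-t})\big]-V_r .$$

**Summation.** The quantity $e_r$ depends only on the $h_j$ with $j\le r$. Redefine $h_r=0$ for $r>N$, and define $\mu_r$, $V_r$ and $e_r$ for all $r$ by the same formulas. This leaves $e_1,\dots,e_N$ unchanged, and all sums below converge absolutely.

The contributions of $\psi$ to $\sum_re_r$ cancel, because $\sum_tq_t=1$ and $\sum_r\psi(h_{r-t})$ does not depend on $t$. For the other terms, note that
$$1+A\sum_ta_t(1-z^t)=z+v.$$
By Parseval's identity, client $i$ contributes $p_i$ times
$$\operatorname{Re}\int\big[\langle\hat U_i,\hat T_i\rangle-\langle(z+v)\hat U_i,Q\hat T_i\rangle\big]\le\int|S|\,\|\hat U_i\|\|\hat T_i\|.$$
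Likewise,
$$\sum_rV_r=\int\Big[\operatorname{Re}(z+v-1)+\tfrac12|z+v-1|^2\Big]\|\hat h\|^2=\int P\|\hat h\|^2.$$

**Boundary.** For $r>N$ we have $h_r=0$ and $R_r(0)=0$. Using $\|\sum_ta_th_{r-t}\|^2\le\sum_ta_t\|h_{r-t}\|^2$ and $A\ge1$, we get
$$-e_r\le\sum_{t:\,1\le r-t\le N}\big[\Lambda q_t+(A\Lambda+A^2B^2)a_t\big].$$
Each $t$ occurs for exactly $\min\{t,N\}$ values of $r>N$. Since $a_t\le\omega_t$, Lemma 3 gives
$$-\sum_{r>N}e_r\le(6A\Lambda+2A^2B^2)N^{1-\beta}.$$
The claim follows from $\sum_{r\le N}e_r=\sum_re_r-\sum_{r>N}e_r$. ∎

**Proof of Theorems 1 and 2.** In Theorem 1, $c=0$, $k=1$ and $\cos\phi=\rho$. In Theorem 2, $c=\cos2\phi\ge0$, $k=\sin2\phi$ and $\sin\phi=1/(2\rho)$. In both cases,
$$\rho k=\cos\phi,\qquad2\rho\eta\le\tfrac12-2\eta.$$
Put $W=k|v|+2\eta|v|^2$. Lemma 2 gives $|S|\le W$ and $\rho W\le P$.

The weight $W$ is a nonnegative combination of $|1-z|^\beta$ and $|1-z|^{2\beta}$. By Cauchy–Schwarz and Lemma 1,
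$$
\begin{aligned}
\sum_ip_i\int|S|\,\|\hat U_i\|\|\hat T_i\|
&\le\sum_ip_i\Big(\int W\|\hat U_i\|^2\Big)^{1/2}\Big(\int W\|\hat T_i\|^2\Big)^{1/2}\\
&\le\rho\int W\|\hat h\|^2\le\int P\|\hat h\|^2.
\end{aligned}
$$
Only the boundary term in Lemma 4 remains. We may take $\Lambda=\Delta/\gamma+\rho B^2$. Using $\rho\le A/4$ and multiplying by $\gamma/N$ gives (4). ∎

**Proof of Corollary 1.** Define
$$T(w)=w-\nabla\mathcal R(w;w)/\gamma,\qquad\mathcal R^\sharp(h;w)=\gamma\big(\tfrac12\|h\|^2-\langle h,T(w)\rangle\big).$$
Strong convexity gives
$$
\mathcal R(w;w)-\mathcal R(h;w)\le\langle\nabla\mathcal R(w;w),w-h\rangle-\tfrac\gamma2\|w-h\|^2=\mathcal R^\sharp(w;w)-\mathcal R^\sharp(h;w).\tag{7}
$$
The theorems allow arbitrary candidates, so we may apply them to $\mathcal R^\sharp$ along the same trajectory.

For fixed $w$, the map $h\mapsto h-\nabla\mathcal R(h;w)/\gamma$ is $(\kappa-1)$-Lipschitz. Coupling the distributions shows that $w\mapsto\nabla\mathcal R(h;w)/\gamma$ is $\rho_0$-Lipschitz. So $T$ is $(\kappa-1+\rho_0)$-Lipschitz, which proves the first claim.

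For the second, let $\gamma'=\gamma(\kappa+1)/2$ and $h'=w+(\gamma/\gamma')(h-w)$. The middle expression in (7) equals $\gamma'/\gamma$ times the same expression with $(\gamma',h')$ in place of $(\gamma,h)$. The gradient step $h\mapsto h-\nabla\mathcal R(h;w)/\gamma'$ is $\frac{\kappa-1}{\kappa+1}$-Lipschitz. Hence the corresponding map $T$ is $\frac{\kappa-1+2\rho_0}{\kappa+1}$-Lipschitz, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Take $\gamma=1$ and $h_0=0$, and use (7) with the given subgradients. Put $\Gamma=B+2G$. Then $\mathcal R^\sharp$ has the form (6), with $U(h)=-h$, a centered map $T$ of norm at most $\Gamma$, and $\Lambda=2\Gamma^2$.

Since $k=\sin\pi\beta\le\pi\beta$, Lemma 2 gives $|S|\le(\pi+2)\beta|v|$ and $P\ge|v|^2/4$. Thus, pointwise on the circle,
$$|S|\,\|\hat h\|\|\hat T\|-P\|\hat h\|^2\le(\pi+2)^2\beta^2\|\hat T\|^2.$$
The right side integrates to at most $27\beta^2N\Gamma^2$. Since $A\ge8$, the boundary term in Lemma 4 is at most $4A^2\Gamma^2N^{1-\beta}$. ∎

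## D Optimality of the Rates (Proof of Theorem 4)

**Proof roadmap.** The training data reveal one new direction per round. The validation data allow the solver to use revealed directions, but do not allow the algorithm to discover hidden ones. We choose the UL response so that each new direction moves the stable model by at least a constant times $N^{-\beta/2}$.

### D.1 The Instances

Let $E=[e_1,\dots,e_{2N}]$ be a uniformly random orthonormal frame in $\mathbb R^n$, and let $\tau>0$. For $\|w\|\le1$, define $u(w)\in\mathbb R^{2N}$ by
$$u_j(w)=\operatorname{sign}\langle w,e_j\rangle\,\big(|\langle w,e_j\rangle|-\tau\big)_+ .$$
The map $u$ is $1$-Lipschitz, $\|u(w)\|\le\|w\|$, and $\|u(w)-E^\top w\|\le\tau\sqrt{2N}$. Put
$$J(w)=\min\big\{2N,\ 1+\max(\{N\}\cup\{j:u_j(w)\ne0\})\big\}.$$
This index depends on $w$ only through $u(w)$.

Let $T$ be a publicly known map from the unit ball of $\mathbb R^{2N}$ to $\mathbb R^{2N}$, with $\|T(u)\|\le\sigma$. The instance is as follows.

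- **Lower level.** $\mathcal D(w)$ is the point mass at the $n\times2N$ matrix $\zeta=[e_1,\dots,e_{J(w)},0,\dots,0]$. The loss is $g(x,y;\zeta)=\frac12\|y-\zeta x\|^2$, with $x\in\mathbb R^{2N}$ and $\|y\|\le1$. The model is $h_{x,y}=y$.
- **Upper level.** $\mathcal C(w)=\mathcal N(E\,T(u(w)),I_n)$ and $f(h;\xi)=\frac12\|h\|^2-\langle h,\xi\rangle$.

For a mixture $\mu$, let $\bar u=\mathbb E_\mu u(w)$, and let $J$ be the maximum of $J(w)$ on its support. As $x$ varies, the LL solution ranges over the unit ball of $\operatorname{span}(e_1,\dots,e_J)$. Thus $\mathcal A(\mu)$ is the projection of $E\,\mathbb E_\mu T(u(w))$ onto that ball.

**Lemma 5.** *Suppose $n\ge2N+2\tau^{-2}(K\sigma^2+\ln(8KN))$. With probability at least $1/2$, every model $w$ in the output satisfies $u_j(w)=0$ for all $j\ge J(w)$.*

*Proof.* Regard the output as round $N$. Call a run *bad* if some model $w$ of some round $r$ has $|\langle w,e_j\rangle|>\tau$ for some $j\ge N+r$. If the run is not bad, then $u_{2N}(w)=0$ for every output model, which gives the conclusion.

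First consider a null experiment in which all validation samples are drawn from $\mathcal N(0,I_n)$. Simulate the other answers of round $r$ as if $u_j=0$ for $j\ge N+r$. These answers use only $e_1,\dots,e_{N+r}$. The simulation agrees with the null experiment until the run becomes bad.

In the simulation, the models of round $r$ depend only on $e_1,\dots,e_{N+r-1}$ and on independent randomness. Given these, each remaining $e_j$ is uniform on the unit sphere of a subspace of dimension at least $n-2N$. The spherical cap bound and a union bound give
$$\mathbb P_0(\text{bad})\le2KN\,e^{-(n-2N)\tau^2/2}\le\tfrac14e^{-K\sigma^2}.$$

The likelihood ratio between the true and null experiments is a product of at most $K$ Gaussian factors. Under the null, each has conditional second moment at most $e^{\sigma^2}$. By Cauchy–Schwarz,
$$\mathbb P(\text{bad})\le\big(e^{K\sigma^2}\,\mathbb P_0(\text{bad})\big)^{1/2}\le\tfrac12.$$
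∎

By averaging over $E$, the conclusion of Lemma 5 also holds for some fixed frame. We fix such a frame and work on this event.

### D.2 The Feedback Matrix

**Lemma 6.** *For $0<\nu<1/2$, let $H_d$ be the $d\times d$ matrix with entries*
$$H_{ij}=\frac{\sin\pi\nu}{\pi(j-i+\nu)}.$$
*Then $\|H_d\|\le1$, and $\langle H_du,u\rangle\ge\cos(\pi\nu)\|u\|^2$ for all $u\in\mathbb R^d$. The last coordinate of $H_d^{-1}\mathbf 1$ is at least $d^\nu$.*

*Proof.* For integers $l$,
$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\nu(\pi-\theta)}e^{-\mathrm il\theta}\,d\theta=\frac{\sin\pi\nu}{\pi(l+\nu)}.$$
So $H_d$ is a Toeplitz matrix whose symbol has modulus one and real part at least $\cos\pi\nu$. Parseval's identity gives the first two claims.

For the third, expand in partial fractions:
$$1-\prod_{j=1}^d\frac{j-s}{j+\nu-s}=\sum_{j=1}^d\frac{t_j}{j+\nu-s}.$$
Evaluating at $s=1,\dots,d$ gives $H_d^{-1}\mathbf 1=\frac{\pi}{\sin\pi\nu}\,t$. The residue at $s=d+\nu$ gives
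$$t_d=\nu\prod_{l=1}^{d-1}\Big(1+\frac\nu l\Big)\ge\nu\prod_{l=1}^{d-1}\Big(1+\frac1l\Big)^\nu=\nu d^\nu.$$
Finally, $\pi\nu\ge\sin\pi\nu$. ∎

### D.3 Lipschitz Feedback

Let $\beta$ be the exponent in the theorem. Put $\phi=\pi\beta/2$ and $\nu=(1-\beta)/2$, so that $\cos\pi\nu=\sin\phi$. Let $s=\sin\phi$ in cases (a) and (b), and $s=\rho$ in case (c). Define
$$b=\frac{\sin\phi}{\sqrt{2N}}\,\mathbf 1,\qquad T(u)=u-s(H_{2N}u-b),\qquad m=s\sin\phi .$$
Then $m=1-\rho^2$ in (a) and (b), and $m=1/2$ in (c). In every case, Lemma 6 gives
$$\|I-sH_{2N}\|^2\le1-2m+s^2=\rho^2.$$
So Assumptions 1 and 2 hold with $h_0=0$ and the stated constants, and we may take $\sigma=\rho+1$.

**Reduction to the mean.** Let $\ell(h;u)=\frac12\|h\|^2-\langle h,T(u)\rangle$ on $\mathbb R^{2N}$. Every model $w$ satisfies
$$\mathcal R(w;w)\ge\ell(u(w);u(w))-\sigma\tau\sqrt{2N}.$$
In (b) and (c) we have $m\ge1/2$, so
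$$\ell(u;u)=s\langle H_{2N}u-b,u\rangle-\tfrac12\|u\|^2$$
is convex in $u$. In (a) the mixture is a point mass. In all cases, therefore, $\mathbb E_\mu\,\ell(u;u)\ge\ell(\bar u;\bar u)$. Since $T$ is affine,
$$
\operatorname{Gap}(\mu)\ge\ell(\bar u;\bar u)-\ell(h;\bar u)-\sigma\tau\sqrt{2N}\tag{8}
$$
for every $h$ in the unit ball supported on the first $J$ coordinates.

**A better candidate.** Let $u^*=H_J^{-1}(b_1,\dots,b_J)^\top$, padded with zeros. Lemma 6 and $J>N$ give
$$\|u^*\|\le\frac{\|b\|}{\sin\phi}=1,\qquad(u^*_J)^2\ge\frac{\sin^2\phi}{2N}\,N^{2\nu}=\frac{\sin^2\phi}2N^{-\beta}.$$
By Lemma 5, $\bar u$ is supported on the first $J-1$ coordinates. Hence $\|\bar u-u^*\|^2\ge(u_J^*)^2$. The first $J$ coordinates of $H_{2N}u^*-b$ vanish, so
$$\langle\bar u-T(\bar u),\bar u-u^*\rangle=s\langle H_{2N}(\bar u-u^*),\bar u-u^*\rangle\ge m\|\bar u-u^*\|^2.$$

Take $h=\bar u+m(u^*-\bar u)$, which is admissible in (8) because $0<m\le1$. Then
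$$
\begin{aligned}
\ell(\bar u;\bar u)-\ell(h;\bar u)&=\langle\bar u-T(\bar u),\bar u-h\rangle-\tfrac12\|\bar u-h\|^2\\
&\ge\frac{m^2}2\|\bar u-u^*\|^2\ge\frac{m^2\sin^2\phi}4N^{-\beta}.
\end{aligned}
$$
Set $b_\rho=m^2\sin^2\phi/8$, and choose $\tau$ so that $\sigma\tau\sqrt{2N}=b_\rho N^{-\beta}$. Now (8) proves (a)–(c).

### D.4 Discontinuous Feedback

Let $d_l=4^{-l}\binom{2l}l$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{l=0}^jd_ld_{j-l}=1$ and $d_l^2\le1/(l+1)$. Put $Z=1+\ln N$, and define $T$ by
$$E\,T(u(w))=Z^{-1/2}\sum_{j=J(w)}^{2N}d_{j-J(w)}\,e_j.$$
This vector has norm at most one, so $\sigma=1$ and $G=2$.

On the event of Lemma 5, every output model satisfies $\mathcal R(w;w)\ge-\tau\sqrt N$. The model
$$h=Z^{-3/2}\sum_{j=N+1}^Jd_{J-j}\,e_j$$
is available to the solver and has norm at most $1/Z$. By the convolution identity, $\langle h,E\,T(u(w))\rangle=Z^{-2}$ for every $w$ in the output. Hence $\mathcal R(h;w)\le-\frac12Z^{-2}$. Choosing $\tau\sqrt N=\frac14Z^{-2}$ gives $\operatorname{Gap}\ge\frac14Z^{-2}$.

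In every case $1/\tau$ is polynomial in $N$, so the dimension required by Lemma 5 is polynomial in $N$ and $K$. This proves Theorem 4. ∎

## E Limitation and Future Work

Our guarantee concerns the validation gap of an ensemble in a selected round. It does not give convergence of the parameters to an FBPS point, which need not exist. It is also relative to the pipeline, so any optimization error of the pipeline adds to the gap against the exact value of (1). The distribution maps must be defined on ensembles, and for neural networks the ensemble grows by one member per round.

The lower bound applies to algorithms whose validation budget is dimension-free. The exponents in Corollary 1 may not be sharp when $\kappa>1$, and a factor $(\log\log N)^2$ separates Theorem 3 from its lower bound. Closing these gaps and compressing the ensemble are natural next steps.
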